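# Exact information propagation through fully-connected neural networks by scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Burkholz and Dubatovka describe the signal distribution in a finite Gaussian network by a layer-wise linear operator. For rectified linear units, they give its kernel in closed form and identify power laws as its eigenfunctions. We derive both facts from the way volumes change under dilation. Dilating an orthant yields the kernel, without evaluating a convolution or assuming the law of a sum of squared Gaussians. Dilating the half-line yields the eigenfunctions in one line that does not use the kernel formula. The argument also corrects the prefactor of the eigenvalues and the range of admissible exponents.

## 1 Introduction

Mean field theory follows the average squared signal through infinitely wide random networks (Poole et al., 2016; Schoenholz et al., 2017). Burkholz and Dubatovka (2018, 2019) follow its whole distribution at finite width. Their main result has two parts. Their Theorem 1 gives a transition operator whose kernel is a convolution power. Their Theorem 2 evaluates this kernel for rectified linear units (ReLUs) as a binomial mixture of $\chi^2$ densities, and states that the functions $y^m$ are eigenfunctions.

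The same mixture appears in several other works. The shortest derivation we know counts the active neurons, separates signs from magnitudes, and invokes the law of a sum of squared Gaussians (Allen-Zhu et al., 2019, Fact 7.2). Gürbüzbalaban and Hu (2021) compute its positive moments. Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021) express the bias-free output density by Meijer $G$-functions, and Nica and Ortmann (2026, Lemma 2.5) treat single inputs by the homogeneity of the ReLU. In statistics, the mixture is the chi-bar-squared law of an orthant (Kudô, 1963; McCoy and Tropp, 2014).

We give a self-contained proof of both theorems in which one idea, scaling, does the work for the kernel and for the eigenfunctions. Its ingredients are classical. Splitting into orthants comes from the chi-bar-squared literature. The volume argument is the geometric derivation of the $\chi^2$ density. The invariance of power laws under random dilations underlies the Mellin transform (Epstein, 1948). Our contribution is to arrange them so that the intermediate steps of the earlier derivations are not needed, and to correct the statement.

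## 2 Background and notation

A network with widths $N_0,\dots,N_L$ computes

$$\mathbf x^{(l)}=\phi(\mathbf h^{(l)}),\qquad \mathbf h^{(l)}=\mathbf W^{(l)}\mathbf x^{(l-1)}+\mathbf b^{(l)},\qquad l=1,\dots,L,$$

where $\phi$ acts on each component. We fix a layer $l$ and abbreviate $N=N_l$. The law of $|\mathbf x^{(l)}|^2$ is a probability measure $p_l$ on $[0,\infty)$, and $\mathbf g$ is a standard Gaussian vector in $\mathbb R^N$.

We write $\Phi$ for the standard normal distribution function, with $\Phi(-\infty)=0$ and $\Phi(\infty)=1$. The generalized inverse of $\phi$ is $\phi^{-1}(x)=\sup\{h:\phi(h)\le x\}$, with $\sup\emptyset=-\infty$.

By the definition of the Gamma function,

$$Z(a):=\int_0^\infty t^{a-1}e^{-t/2}\,dt=\begin{cases}2^a\,\Gamma(a),&a>0,\\ \infty,&a\le 0.\end{cases}$$

We put $p_{\chi^2_n}(t)=t^{n/2-1}e^{-t/2}/Z(n/2)$ for $t>0$. This is only a name for a normalized function. No connection with Gaussian variables is assumed.

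## 3 Theoretical results

We work with the following ensemble.

**Assumptions 1.** The activation $\phi:\mathbb R\to\mathbb R$ is non-decreasing. The input and all weights and biases are mutually independent. In layer $l$, $w_{ij}\sim\mathcal N(0,\sigma_w^2)$ and $b_i\sim\mathcal N(0,\sigma_b^2)$, where both variances may depend on $l$. We set $\sigma_y=\sqrt{\sigma_w^2y+\sigma_b^2}$.

Complete proofs are in the supplementary material after the references.

### 3.1 Signal propagation for single inputs

If the incoming signal has squared norm $y$, the pre-activation is distributed as $\sigma_y\mathbf g$. Averaging over $y$ gives the first theorem.

**Theorem 1.** *Under Assumptions 1, and for any input law $p_0$, we have $p_l=T_lp_{l-1}$, where $T_l$ is the linear operator*

$$(T_lp)(B)=\int k_l(y,B)\,p(dy) \tag{1}$$

*and $k_l(y,\cdot)$ is the law of $|\phi(\sigma_y\mathbf g)|^2$. This law is the $N$-fold convolution of the law of $\phi(h_y)^2$, with $h_y\sim\mathcal N(0,\sigma_y^2)$. If it has a density for almost every $y$, then $T_l$ maps $L^1(\mathbb R_+)$ into itself. The marginal and joint distribution functions of the signal are*

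$$F_{x_i^{(l)}}(x)=\int\Phi\Big(\frac{\phi^{-1}(x)}{\sigma_y}\Big)\,p_{l-1}(dy),\qquad F_{\mathbf x^{(l)}}(\mathbf x)=\int\prod_{i=1}^N\Phi\Big(\frac{\phi^{-1}(x_i)}{\sigma_y}\Big)\,p_{l-1}(dy). \tag{2}$$

*When $\sigma_y=0$, the factor $\Phi(\phi^{-1}(x)/\sigma_y)$ is read as $\mathbf 1\{\phi(0)\le x\}$.*

The original statement is phrased on $L^1(\mathbb R_+)$. Measures are needed in general, since a ReLU layer creates an atom at zero. The original also prints $y^2$ instead of $y$ in the variance of $h_y$.

#### 3.1.1 Rectified linear units

For $\phi(x)=\max(x,0)$, the outgoing squared norm is distributed as $\sigma_y^2S$, where $S=|\phi(\mathbf g)|^2$. On an orthant with $n$ active neurons, the volume available to them below the level $S=t$ scales as $t^{n/2}$. This determines the kernel. Without biases, the layer acts on $y$ by a random dilation, which changes a power law only by a factor. This gives the eigenfunctions.

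**Theorem 2.** *For ReLUs, $k_l(y,\cdot)=\delta_0$ if $\sigma_y=0$, and otherwise*

$$k_l(y,dz)=2^{-N}\Big(\delta_0(dz)+\sum_{n=1}^N\binom Nn\frac1{\sigma_y^2}\,p_{\chi_n^2}\Big(\frac z{\sigma_y^2}\Big)\,dz\Big). \tag{3}$$

*Let $\sigma_b=0<\sigma_w$ and $f_m(y)=y^m\mathbf 1_{(0,\infty)}(y)$. For every $m\in\mathbb R$, we have $T_lf_m=\lambda_{l,m}f_m$ on $(0,\infty)$ with $\lambda_{l,m}\in(0,\infty]$. For $m<-1/2$,*

$$\lambda_{l,m}=\frac{2^{-N}}{(2\sigma_w^2)^{m+1}}\sum_{n=1}^N\binom Nn\frac{\Gamma(n/2-m-1)}{\Gamma(n/2)}. \tag{4}$$

*For $m\ge-1/2$, $\lambda_{l,m}=\infty$.*

This differs from the printed statement in three places, and each change is forced.

1. **The origin.** The measure $T_lf_m$ has mass $2^{-N}\int_0^\infty y^m\,dy=\infty$ at zero. The eigenvalue equation can therefore hold only on $(0,\infty)$.
2. **The prefactor.** Burkholz and Dubatovka (2019) print $0.5^{N-m-1}$ where (4) has $0.5^{N+m+1}$. As a check, Equation (6) below gives $\lambda_{l,-2}=\sigma_w^2\,\mathbb ES=N\sigma_w^2/2$. This agrees with (4), while the printed formula gives $N\sigma_w^2/8$.
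3. **The exponents.** The original claims a finite eigenvalue for every real $m$, but the integral defining $T_lf_m$ diverges for $m\ge-1/2$.

The claim for larger $m$ does hold after regularization, wherever the formula is defined.

**Proposition 3.** *For ReLUs with $\sigma_b=0<\sigma_w$, let $m$ be any real number for which no Gamma function in (4) is at a pole. Fix $z>0$. As $R\to\infty$, the density of $T_l(f_m\mathbf 1_{(0,R]})$ at $z$ equals $z^m$ times the right-hand side of (4), plus a finite linear combination of positive powers of $R$, plus $o(1)$.*

The corrected prefactor also settles which exponent below $-1$ is preserved at criticality.

**Corollary 4.** *For ReLUs with $\sigma_b=0$ and $\sigma_w^2=2/N$, the only $m<-1$ with $\lambda_{l,m}=1$ is $m_{\rm crit}=-2$, at every width.*

This replaces the numerical fit $m_{\rm crit}\approx-3.26-1.62N$ of Burkholz and Dubatovka.

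## 4 Discussion

The simplification lies in Theorem 2. Our proof of Theorem 1 is the conditioning argument of Burkholz and Dubatovka, included for completeness.

For the kernel, the convolution and sign-counting routes have two stages. They first reduce the rectified sum to sums of squared Gaussians, and then import the density of such a sum. We run the short volume argument for that density directly on an orthant, so the first stage disappears. No convolution, induction, or separation of signs from magnitudes is used, and no constant is computed. For a reader who takes the $\chi^2$ density theorem for granted, sign counting is about as short as our argument. The saving is that ours includes the proof of that theorem.

For the eigenfunctions, nothing has to be integrated against (3). Equation (6) uses only that a layer multiplies the squared norm by an independent factor. It therefore applies unchanged to leaky ReLUs and linear layers, and to a whole bias-free network with arbitrary widths. The law of $S$ enters only at the end, to express the eigenvalue through ratios of normalizing constants.

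These comparisons refer to the main text of Burkholz and Dubatovka and to the other works cited. We have not consulted their supplement.

## References

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019. arXiv:1811.03962.

R. Burkholz and A. Dubatovka. Exact information propagation through fully-connected feed forward neural networks. Preprint, 2018.

R. Burkholz and A. Dubatovka. Initialization of ReLUs for dynamical isometry. *NeurIPS*, 2019. arXiv:1806.06362. Revised version of the preceding preprint.

B. Epstein. Some applications of the Mellin transform in statistics. *Annals of Mathematical Statistics*, 19, 1948.

M. Gürbüzbalaban and Y. Hu. Fractional moment-preserving initialization schemes for training deep neural networks. *AISTATS*, 2021. arXiv:2005.11878.

A. Kudô. A multivariate analogue of the one-sided test. *Biometrika*, 50, 1963.

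M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51, 2014. arXiv:1308.5265.

M. Nica and J. Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.

NIST Digital Library of Mathematical Functions (DLMF). https://dlmf.nist.gov.

L. Noci, G. Bachmann, K. Roth, S. Nowozin, and T. Hofmann. Precise characterization of the prior predictive distribution of deep ReLU networks. *NeurIPS*, 2021. arXiv:2106.06615.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

J. A. Zavatone-Veth and C. Pehlevan. Exact marginal prior distributions of finite Bayesian neural networks. *NeurIPS*, 2021. arXiv:2104.11734.

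## Supplementary material

### A Proof of Theorem 1

Condition on $\mathbf x^{(l-1)}$ and let $y=|\mathbf x^{(l-1)}|^2$. The $h_i$ are linear combinations of disjoint families of independent centered Gaussians, and each has variance $\sigma_y^2$. Hence $\mathbf x^{(l)}$ has the conditional law of $\phi(\sigma_y\mathbf g)$, whose components are independent and identically distributed. Averaging over $y$ gives (1) with the stated kernel. If that kernel has a density for almost every $y$, Tonelli's theorem gives $\|T_lp\|_1\le\|p\|_1$ for $p\in L^1(\mathbb R_+)$.

By monotonicity, $\{h:\phi(h)\le x\}$ differs from $(-\infty,\phi^{-1}(x))$ by at most one point. For $\sigma_y>0$, it follows that $\mathbb P(\phi(\sigma_yg_i)\le x)=\Phi(\phi^{-1}(x)/\sigma_y)$. For $\sigma_y=0$, this holds by our convention. Averaging one such factor, or their product, over $y$ gives (2). ∎

### B Proof of Theorem 2

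Since $\phi(ch)=c\,\phi(h)$ for $c\ge0$, the kernel $k_l(y,\cdot)$ is the law of $\sigma_y^2S$, with $S=|\phi(\mathbf g)|^2$.

**Kernel.** Each of the $2^N$ open orthants contains $\mathbf g$ with probability $2^{-N}$. On the negative orthant, $S=0$.

Fix an orthant $O$ with $n\ge1$ positive coordinates, and collect them in $\mathbf u\in(0,\infty)^n$, so that $S=|\mathbf u|^2$. Integrating out the other coordinates leaves a constant multiple of $e^{-|\mathbf u|^2/2}\,d\mathbf u$. The set $\{\mathbf u:|\mathbf u|^2\le t\}$ is the dilation by $\sqrt t$ of $\{\mathbf u:|\mathbf u|^2\le1\}$, so its volume is proportional to $t^{n/2}$. Thus $\mathbf u\mapsto|\mathbf u|^2$ carries $d\mathbf u$ to a multiple of $t^{n/2-1}dt$, and

$$\mathbb P(\mathbf g\in O,\ S\in dt)=c\,t^{n/2-1}e^{-t/2}\,dt=2^{-N}p_{\chi_n^2}(t)\,dt. \tag{5}$$

The last equality holds because the total mass is $2^{-N}$. There are $\binom Nn$ such orthants. Summing over them and over $n$, and rescaling by $\sigma_y^2$, gives (3).

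**Eigenfunctions.** For $\sigma_b=0$, the kernel $k_l(y,\cdot)$ is the law of $Ay$, with $A=\sigma_w^2S$. Put $s=-m-1$ and $\mu(dy)=f_m(y)\,dy$. For a Borel set $B\subset(0,\infty)$ and $a>0$, we have $\mu(B/a)=a^s\mu(B)$. By Tonelli's theorem,

$$(T_l\mu)(B)=\int\mathbb P(Ay\in B)\,\mu(dy)=\mathbb E[\mu(B/A);\,A>0]=\mathbb E[A^s;\,A>0]\;\mu(B). \tag{6}$$

This is the eigenvalue equation. By (5), its factor is

$$\lambda_{l,m}=\mathbb E[A^s;\,A>0]=2^{-N}\sigma_w^{2s}\sum_{n=1}^N\binom Nn\frac{Z(n/2+s)}{Z(n/2)}.$$

For $s>-1/2$, this is (4). For $s\le-1/2$, the term $n=1$ is infinite. ∎

Equation (6) identifies the densities for almost every $z$. The identity extends to every $z>0$ for the kernel density in (3). Indeed, $k_l(ay,az)=k_l(y,z)/a$, so $\int k_l(y,z)\,y^m\,dy$ is homogeneous of degree $m$ in $z$.

### C Proofs of Proposition 3 and Corollary 4

Neither result is used above. We keep the notation $A$, $s$ and $\mu$.

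**Proposition 3.** Restricting $\mu$ to $(0,R]$ in (6) gives $\mathbb E[A^s\mu(B\cap(0,AR]);\,A>0]$. By (5), the corresponding density at $z$ is

$$z^m\,\mathbb E[A^s;\,A\ge z/R]=z^m\,2^{-N}(2\sigma_w^2)^s\sum_{n=1}^N\binom Nn\frac{\Gamma(n/2+s,\varepsilon)}{\Gamma(n/2)},\qquad \varepsilon=\frac z{2\sigma_w^2R},$$

where $\Gamma(a,\varepsilon)=\int_\varepsilon^\infty t^{a-1}e^{-t}\,dt$. For $a\notin\{0,-1,-2,\dots\}$, we have the standard expansion (DLMF, 8.7.3)

$$\Gamma(a,\varepsilon)=\Gamma(a)-\sum_{r\ge0}\frac{(-1)^r\,\varepsilon^{a+r}}{r!\,(a+r)}.$$

The terms $\Gamma(a)$ yield (4). The finitely many terms with $a+r<0$ are multiples of positive powers of $R$. The sum of the remaining terms tends to zero. ∎

**Corollary 4.** Since $\mathbb E\,\phi(g_i)^2=1/2$, Equation (6) gives $\lambda_{l,-2}=\mathbb EA=1$. It also gives $\lambda_{l,-1}=\mathbb P(A>0)=1-2^{-N}<1$. The function $m\mapsto\mathbb E[A^{-m-1};\,A>0]$ is convex. Hence, if it equals $1$ at some $m<-1$, it is strictly below $1$ on $(m,-1]$. There is therefore only one such $m$. ∎
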